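# Setpoint Tracking Without Simultaneous Charging and Discharging: Long-Horizon Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online setpoint tracking with $N$ electric vehicles that may not charge and discharge in the same round. We determine the minimax regret against oblivious data, up to logarithmic factors. We assume that $N$ is large, the horizon satisfies $T\ge N^{12}$, the sparsity weight is at most a small multiple of $N$, and there is no mean regularizer. Suppose that only the total power is observed, except in a random fraction $q$ of rounds with full feedback. As $q$ decreases, the regret divided by $N^2\sqrt T$ passes through four regimes: $q^{-1/2}$, $N$, $(Nq)^{-1/2}$ and $N^{3/2}$. In particular, its order does not change over $N^{-3}\le q\le N^{-2}$. If instead all but $m$ vehicles are always metered, the same ratio is $1+m^2/N+m^{7/2}/N^2$. The lower bounds use a constant setpoint and i.i.d. responses. The upper bounds are nonconstructive.

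## I. Introduction

A fleet of electric vehicles (EVs) can follow a power setpoint by charging some batteries and discharging others. The aggregator must learn how the EVs respond while it dispatches them. Measuring the total power is cheap, but hearing from every EV is not. It is therefore useful to know how much individual feedback is worth.

Lesage-Landry and Taylor [1] treat setpoint tracking as online convex optimization under full, bandit, partial bandit and Bernoulli feedback. In their EV model, each vehicle has separate charging and discharging signals. This keeps the loss convex but allows both signals to be active at once. They find numerically that regularization suppresses this behavior under full information. They omit limited feedback for EVs because their random perturbations could activate both signals.

We forbid simultaneous charging and discharging outright and ask what the best possible regret is under each of the four feedback types. The losses are of order $N^2$, so we call the regret divided by $N^2\sqrt T$ the *normalized regret*. Logarithmic factors are ignored outside formal statements.

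### A. Related work

Reference [2] studies online tracking with binary decisions, and [3] uses contextual bandits to track a consumption target.

Our loss is linear in $O(N^2)$ features of the decision. The linear bandit algorithm of [4] therefore gives normalized regret $N^{3/2}$. Importance weighting of the full-feedback rounds, as in label-efficient prediction [5], gives the dependence $q^{-1/2}$. For linear losses, the optimal bandit regret grows linearly with the dimension [4], [6].

Dimension dependence for nonlinear losses has been studied in bilinear and low-rank bandits [7], [8], bandit principal component analysis [9] and bandit convex optimization [10]. These works consider pure bandit feedback.

Our upper bounds use the analysis of Thompson sampling in [11], minimax duality as in [12], [13], and the matrix relative entropy of [14]. They also use the Shapley–Folkman principle that a sum of many small nonconvex sets is nearly convex [15]. Our lower bound uses the moment-matching priors of [16], [17] and Assouad's method.

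### B. Contributions

The closest work is [1]. For convex losses, it proves $O(T^{3/4})$ regret under bandit and partial bandit feedback, and $O(\sqrt T)$ regret when a fraction $O(T^{-1/3})$ of rounds have bandit feedback. Our results concern the nonconvex EV problem that it relaxes. Under Assumption 1 below (large $N$, $T\ge N^{12}$, moderate sparsity weight) and without the mean regularizer:

- We construct i.i.d. responses that give lower bounds for all four feedback types (Sections IV-A and V).
- We determine the minimax regret under partial bandit feedback (Section IV-B).
- We determine the minimax regret under Bernoulli feedback, which is our main result (Section IV-C). For $N^{-4}\ll q\ll N^{-2}$ it is smaller than both standard bounds above, by a factor of up to $\sqrt N$.

## II. Background

We write $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants. Unmarked norms are Euclidean or Frobenius.

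### A. Bayesian regret

Suppose that a player has finitely many deterministic policies and bounded regret. By the minimax theorem, its minimax regret equals the supremum, over finitely supported priors on the data sequence, of the optimal Bayesian regret. We bound the latter with two standard lemmas.

**Lemma 1** (cf. [11])**.** *Let $x^*\sim\pi$, where $\pi$ is finitely supported. Let the functions $g_x$ lie in one $k$-dimensional subspace of $L^2(\pi)$. Then $\mathbb E\,g_{x^*}(x^*)\le(k\,\mathbb E\|g_{x^*}\|_\pi^2)^{1/2}$.*

Indeed, for an orthonormal basis $(e_i)$ we have $g_x(x)\le\|g_x\|_\pi(\sum_ie_i(x)^2)^{1/2}$, and Cauchy–Schwarz applies.

For positive definite matrices, let $\Psi(M)=\operatorname{tr}(M\ln M-M)$, and let $D(M'\|M)$ be its Bregman divergence.

**Lemma 2** (cf. [14])**.** *If $X$ is symmetric, $\eta>0$ and $\eta\|X\|_{\rm op}\le1$, then*
$$\operatorname{tr}\big(X(M-M')\big)\le D(M'\|M)/\eta+\eta\operatorname{tr}(XMX).$$

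This follows from $D(M'\|e^{\ln M-\eta X})\ge0$, the Golden–Thompson inequality, and $e^{-\eta X}\preceq I-\eta X+\eta^2X^2$.

### B. Moment matching

The next result combines [17, Lemma 1] with Bernstein's theorem on polynomial approximation of $|x|$.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments of orders $0,\dots,L$ and*
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_0/L.$$

## III. Setpoint tracking without simultaneous charging and discharging

In round $t$, the aggregator chooses $\mu_t\in[-1,1]^N$. A decision $\mu$ determines the charging signal $\mu_c=\max(\mu,0)$ and the discharging signal $\mu_d=\min(\mu,0)$. These are exactly the signal pairs of [1] in which no EV does both.

The responses are $\mathbf c_t=(\mathbf c_{c,t},\mathbf c_{d,t})\in[0,1]^{2N}$ and the setpoint is $s_t\in[-N,N]$. The total power and the loss are
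$$P_t(\mu)=\mathbf c_{c,t}^{\rm T}\mu_c+\mathbf c_{d,t}^{\rm T}\mu_d,\qquad F_t(\mu)=(s_t-P_t(\mu))^2+\lambda\|\mu\|_1.$$
As in the partial bandit and Bernoulli algorithms of [1], there is no mean regularizer.

A fixed set $\mathcal U$ of $m$ EVs is unmetered. After each round, the aggregator sees $s_t$, $P_t(\mu_t)$ and the responses of the EVs outside $\mathcal U$. With probability $q$, independently of everything else, it also sees all of $\mathbf c_t$. The four feedback types are:

- full information, $q=1$;
- bandit, $m=N$ and $q=0$;
- partial bandit, $q=0$;
- Bernoulli, $m=N$.

The minimax regret is
$$R_T^*(m,q)=\inf_{\rm algorithm}\ \sup_{(s_t,\mathbf c_t)_{t\le T}}\Big\{\mathbb E\sum_{t=1}^TF_t(\mu_t)-\min_\mu\sum_{t=1}^TF_t(\mu)\Big\}.$$
Algorithms may be randomized, and the data sequence is fixed in advance. Our results hold whether or not the aggregator knows the setpoints and the schedule of full-feedback rounds beforehand.

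**Assumption 1.** $N$ exceeds a sufficiently large absolute constant, $T\ge N^{12}$, and $0\le\lambda\le10^{-5}N$.

Some bound of order $N$ on $\lambda$ is needed, because $\mu=0$ minimizes every $F_t$ when $\lambda\ge2N$. We have not optimized the exponent 12, and we make no claim about shorter horizons.

## IV. Limited feedback

### A. A lower bound for all feedback types

We use the convention $0^{-1/2}=\infty$.

**Proposition 1** (Regret lower bound)**.** *There is an absolute constant $m_0$ such that, under Assumption 1, for all $m_0\le m\le N$ and $0\le q\le1$,*
$$R_T^*(m,q)\gtrsim Nm\min\{q^{-1/2},m\}\sqrt T+m^{3/2}\min\{q^{-1/2},m^2\}\sqrt{T/\ln N}.$$
*The bound holds already for a constant setpoint and responses that are i.i.d. over rounds.*

The instances are built in Section V and analyzed in Appendix A. The first term is the cost of learning the mean responses. The second is the cost of learning their correlations.

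Take $m=N$ and $q=1$. Since less feedback cannot help, we obtain
$$R_T^*(m,q)\gtrsim N^2\sqrt T\quad\text{for all }m\text{ and }q.\tag{1}$$
By contrast, the convex relaxation with $\lambda=0$ has exp-concave losses, so its full-information regret is logarithmic in $T$ [18].

### B. Partial bandit feedback

**Theorem 1** (Minimax regret under partial bandit feedback)**.** *Let $0\le m\le N$ and $\Phi_P=1+m^2/N+m^{7/2}/N^2$. Under Assumption 1,*
$$N^2\Phi_P\sqrt{T/\ln N}\ \lesssim\ R_T^*(m,0)\ \lesssim\ N^2\Phi_P\sqrt{T\ln T}.$$

We prove Theorem 1 in Appendix B. Up to about $\sqrt N$ meters can be removed without changing the order of the regret. The regret then grows like $m^2$, and like $m^{7/2}$ beyond $m=N^{2/3}$. Metering half of the fleet gives the same order as metering none of it.

### C. Bernoulli feedback

**Theorem 2** (Minimax regret under Bernoulli feedback)**.** *Let*
$$\Phi_B=\begin{cases}q^{-1/2},&N^{-2}\le q\le1,\\ N,&N^{-3}\le q\le N^{-2},\\ (Nq)^{-1/2},&N^{-4}\le q\le N^{-3},\\ N^{3/2},&0\le q\le N^{-4}.\end{cases}$$
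*Under Assumption 1,*
$$N^2\Phi_B\sqrt{T/\ln N}\ \lesssim\ R_T^*(N,q)\ \lesssim\ N^2\Phi_B\sqrt T\,\ln T.$$

We prove Theorem 2 in Appendix C. It has two consequences.

First, an aggregator that polls the fleet with probability $N^{-2}$ can poll $N$ times less often at only a logarithmic cost.

Second, the two kinds of feedback reinforce each other. At $q=N^{-3}$, the aggregate measurements alone allow normalized regret no better than $N^{3/2}$. The same is true of the full-feedback rounds alone, as shown at the end of Appendix A. Together they allow $N$.

The proof explains why. The part of the loss that is linear in the signals has dimension $O(N)$ and is learned from aggregate measurements. The quadratic part has dimension of order $N^2$, but a large fleet is nearly convex. Either this part is small on the plausible optima, so that few full-feedback rounds are needed, or the aggregator gains by blending those optima.

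## V. A hard fleet of EVs

We first design responses whose expected loss has many exact minimizers. We then break the tie with a small hidden perturbation. Throughout, $m\ge m_0$ and Assumption 1 holds.

### A. The set of optimal decisions

Let $d$ be the largest power of two with $12d\le m$. Choose three disjoint groups of $d$ unmetered EVs, and denote their signals by $\mathbf a$, $\mathbf e$ and $\mathbf b$. Index $\mathbf a$ and $\mathbf e$ by the subsets $J\subseteq\{1,\dots,\log_2d\}$. For $|J|\ge2$ and $i=\min J$, let
$$G_J(\mu)=\tfrac12\big(a_J+a_{J\setminus\{i\}}+a_{\{i\}}-a_\emptyset\big)-e_J,$$
and let $G_J=0$ for $|J|\le1$.

On sign vectors, $G_J$ is an integer. For $|J|\ge2$, it vanishes for a suitable $e_J=\pm1$ exactly when $a_Ja_{J\setminus\{i\}}a_{\{i\}}a_\emptyset=1$. These conditions all hold exactly when $\mathbf a$ is $\pm\sqrt d$ times a row of the orthogonal Walsh–Hadamard matrix $H$. We call the index of this row the *mode*.

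Define
$$\Sigma(\mu)=\sum_i\mu(i),\qquad\Lambda(\mu)=\sum_{i\in\mathcal U}|\mu(i)|,\qquad\Sigma_0=N-2\lfloor N/4\rfloor,$$
$$\mathcal G=\{\mu\in\{\pm1\}^N:\ \Sigma(\mu)=\Sigma_0,\ G_J(\mu)=0\text{ for all }J\}.$$
The three groups contain at most $\lfloor N/4\rfloor$ EVs, so the remaining EVs can always meet the constraint on $\Sigma$. Thus every mode occurs in $\mathcal G$ together with every $\mathbf b\in\{\pm1\}^d$.

### B. The responses

Set $\sigma=1/20$, $r=2\sigma^2\Sigma_0/11$ and $\kappa=(\sigma^2/3+\lambda/2)/r$. Then $r\gtrsim N$, and Assumption 1 gives $\kappa\le1/20$. In each round, draw independently:

- $\zeta_0$ and $\zeta_1$, with density $\varphi(\zeta)\propto(1-\zeta^2)^4$ on $[-1,1]$ and hence variance $1/11$;
- $\xi$, uniform on $[-1,1]^N$;
- $G=\pm G_J$, with a uniform sign and a uniform $J$.

Let
$$P(\mu)=\bar P(\mu)+\sigma\big(\zeta_0\Sigma(\mu)+\tfrac12\zeta_1\Lambda(\mu)+\xi^{\rm T}\mu+G(\mu)\big),$$
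$$\bar P(\mu)=\tfrac12\Sigma(\mu)+\frac{m}{8\Sigma_0}\Lambda(\mu)+\kappa\|\mu\|_1.$$
A term $\alpha\mu(i)+\alpha'|\mu(i)|$ corresponds to the responses $c_c(i)=\alpha+\alpha'$ and $c_d(i)=\alpha-\alpha'$. Every response is therefore within $\frac14+\kappa+\frac72\sigma<\frac12$ of $\frac12$, and is admissible.

The function $\bar P$ is constant on $\mathcal G$. Let the setpoint $s$ be this constant plus $r$, so that $0\le s\le N$.

We have $\mathbb EF=(s-\bar P)^2+\operatorname{Var}P+\lambda\|\mu\|_1$. Completing squares shows that this equals a constant plus
$$\Gamma(\mu)=(s-r-\bar P)^2+\sigma^2\Big[\frac{(\Sigma-\Sigma_0)^2}{11}+\frac{(\Lambda-m)^2}{44}+\frac13\sum_i(1-|\mu(i)|)^2+\frac1d\sum_JG_J^2\Big].$$
The function $\Gamma$ vanishes on $\mathcal G$, and
$$\operatorname{dist}(\mu,\mathcal G)^2\lesssim N^2\,\Gamma(\mu).\tag{2}$$

To see (2), let $\mu'$ be a nearest sign vector to $\mu$, so that $\|\mu-\mu'\|^2\lesssim\Gamma(\mu)$. If $\mu'\in\mathcal G$, we are done. Otherwise one of the functions $\Sigma-\Sigma_0$ and $G_J$ has modulus at least 1 at $\mu'$. This function is $\sqrt N$-Lipschitz and has modulus $\lesssim\sqrt{N\Gamma(\mu)}$ at $\mu$. Hence $\Gamma(\mu)\gtrsim1/N$, and (2) follows because the squared distance is at most $4N$.

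### C. Two perturbations

Let $\xi^a$ and $\xi^b$ be the parts of $\xi$ that multiply $\mathbf a$ and $\mathbf b$. We multiply the density of $\xi$ by $1+\varepsilon\sum_k\theta_k\chi_k(\xi)$, where the $\theta_k\in[-1,1]$ are hidden. The expected loss becomes
$$\bar F_\theta(\mu)=\text{constant}+\Gamma(\mu)-\varepsilon W_\theta(\mu).$$
We use two families.

*Mean family.* Here $\theta\in[-1,1]^d$, and
$$\chi_i=\xi_i^b,\qquad W_\theta(\mu)=\tfrac{2\sigma}3\,(s-\bar P(\mu))\,\theta^{\rm T}\mathbf b.$$
On $\mathcal G$, we have $W_\theta=\frac{2\sigma r}3\theta^{\rm T}\mathbf b$.

*Covariance family.* Here $\theta$ is a $d\times d$ matrix with rows $\theta_j$, and
$$\chi_{ji}=-(H\xi^a)_j\,\xi_i^b,\qquad W_\theta(\mu)=\tfrac{2\sigma^2}9\sum_j(H\mathbf a)_j\,\theta_j^{\rm T}\mathbf b.$$
The maximum of $W_\theta$ over the points of $\mathcal G$ with mode $j$ is $\frac{2\sigma^2}9\sqrt d\,\|\theta_j\|_1$.

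In both families, $|\sum_k\theta_k\chi_k|\le d^2$, and $W_\theta$ is $O(N^{3/2})$-Lipschitz on $[-1,1]^N$.

## VI. Conclusion

For large fleets and long horizons, we have determined the minimax regret of EV setpoint tracking without simultaneous charging and discharging, up to logarithmic factors, under each feedback type of [1]. The regret always grows like $\sqrt T$, and the feedback determines its dependence on the fleet size. Efficient algorithms, short horizons, and matching bounds when $m<N$ and $q>0$ hold together are not settled here.

## Appendix

### A. Proof of Proposition 1

Fix an algorithm. Let $L=2\lceil3\ln d\rceil$, and let $c_1\le1$ be a small absolute constant. We set
$$\begin{aligned}&\text{mean family:}&&\tau=\min\{q^{-1/2},m\},&&\varepsilon=c_1\tau/\sqrt T;\\&\text{covariance family:}&&\tau=\min\{q^{-1/2},m^2\},&&\varepsilon=c_1\tau\sqrt{L/T}.\end{aligned}$$
Since $T\ge N^{12}$, we have $\varepsilon d^2\le1/2$, so the perturbed densities are valid. The *transcript* consists of the algorithm's random seed, the feedback schedule and all observations.

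**Step 1: reduction to $\mathcal G$.** Let $\hat R=\sum_t(\bar F_\theta(\mu_t)-\min\bar F_\theta)$. The expected regret under $\theta$ is at least $\mathbb E_\theta\hat R$.

Let $\hat\mu_t$ be a nearest point of $\mathcal G$ to $\mu_t$, and let $\operatorname{gap}_t=\max_{\mathcal G}W_\theta-W_\theta(\hat\mu_t)\ge0$. By (2),
$$\varepsilon|W_\theta(\mu_t)-W_\theta(\hat\mu_t)|\le O(\varepsilon N^{5/2})\sqrt{\Gamma(\mu_t)}\le\tfrac12\Gamma(\mu_t)+O(\varepsilon^2N^5).$$
Therefore
$$\hat R\ge\frac12\sum_t\Gamma(\mu_t)+\varepsilon\sum_t\operatorname{gap}_t-O(T\varepsilon^2N^5).\tag{3}$$

We may assume that $\mathbb E_\theta\hat R\le N^{7/2}\sqrt T$ for all $\theta$, since otherwise the proposition holds. Let $T_0$ count the rounds with $\Lambda(\mu_t)<m/2$. Each of them has $\Gamma(\mu_t)\gtrsim m^2$, so (3) gives
$$\mathbb E_\theta T_0\le O(N^{7/2}\sqrt T+N^9L)/m^2\le0.1\,T/m^4.$$
Let $T_F$ count the full-feedback rounds, and let $\mathcal E=\{T_F\le10qT,\ T_0\le T/m^4\}$. By Markov's inequality, $\mathbb P_\theta(\mathcal E)\ge0.8$ for every $\theta$.

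**Step 2: the information in one round.** Fix the decision $\mu$ and the feedback type. Relative to $\theta=0$, the observation has density $1+\varepsilon\sum_k\theta_k\psi_k$, where $\psi_k=\mathbb E_0[\chi_k\mid\text{observation}]$. We always have $\mathbb E_0\psi_k=0$ and $\mathbb E_0\psi_k^2\le1$.

Now consider a round without full feedback in which $\Lambda(\mu)\ge m/2$. Condition on $\zeta_0$, $G$ and the metered coordinates of $\xi$. The observation is then a function of $P=P(\mu)$.

Put $\rho(x)=(1-x^2)/2$. For $U$ uniform on $[-1,1]$ and smooth $g$, we have $\mathbb E[Ug(U)]=\mathbb E[\rho(U)g'(U)]$. Apply this identity to the coordinates of $\xi$, and then integrate by parts in $\zeta_1$ using $\partial P/\partial\zeta_1=\sigma\Lambda/2$. For every smooth $g$, we obtain
$$\mathbb E_0[\chi_i\,g(P)]=-\frac{2b_i}{\Lambda}\,\mathbb E_0\Big[\rho(\xi_i^b)\frac{\varphi'(\zeta_1)}{\varphi(\zeta_1)}g(P)\Big],$$
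$$\mathbb E_0[\chi_{ji}\,g(P)]=-\frac{4b_i}{\Lambda^2}\,\mathbb E_0\Big[A_j\,\rho(\xi_i^b)\frac{\varphi''(\zeta_1)}{\varphi(\zeta_1)}g(P)\Big],$$
where $A_j=\sum_lH_{jl}\,a_l\,\rho(\xi_l^a)$. There are no boundary terms, because $\varphi$ and $\varphi'$ vanish at $\pm1$.

Both $\int\varphi'^2/\varphi$ and $\int\varphi''^2/\varphi$ are finite. Since conditional expectation contracts $L^2$,
$$\mathbb E_0\psi_i^2\lesssim m^{-2},\qquad\mathbb E_0\psi_{ji}^2\lesssim\iota_j(\mu)\,m^{-4},\tag{4}$$
where $\iota_j(\mu)=\mathbb E_0A_j^2$. The matrix $H$ is orthogonal, so $\sum_j\iota_j(\mu)\le d$ for every $\mu$.

**Step 3: changing one entry of $\theta$.** Fix all entries except $\theta_k=x$. Let $\omega_t$ be the bound on $\mathbb E_0\psi_k^2$ in round $t$, namely (4) when it applies and 1 otherwise. It is determined by $\mu_t$ and the schedule.

Let $E$ be an event of the transcript on which $2\varepsilon^2\sum_t\omega_t\le v$. We claim that $f(x)=\mathbb P_{\theta_k=x}(E)$ is a polynomial and that
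$$|f(x)-f(0)|^2\le e^{v|x|^2}-1\qquad\text{for all }x\in\mathbb C.\tag{5}$$

Relative to $x=0$, the transcript has likelihood ratio $\mathcal R(x)=\prod_t(1+xZ_t)$, where
$$Z_t=\frac{\varepsilon\psi_k}{1+\varepsilon\sum_{k'\ne k}\theta_{k'}\psi_{k'}}$$
is evaluated at the observation of round $t$. Under $x=0$, the variable $Z_t$ has conditional mean zero and conditional variance at most $2\varepsilon^2\omega_t$.

Replace $Z_t$ by zero whenever $2\varepsilon^2\sum_{t'\le t}\omega_{t'}>v$. This rule is predictable and changes nothing on $E$. Each remaining factor satisfies $\mathbb E[|1+xZ_t|^2\mid\text{past}]\le\exp(2\varepsilon^2\omega_t|x|^2)$. Hence $\mathbb E\mathcal R(x)=1$ and $\mathbb E|\mathcal R(x)|^2\le e^{v|x|^2}$. Applying Cauchy–Schwarz to $f(x)-f(0)=\mathbb E[\mathbf 1_E(\mathcal R(x)-1)]$ gives (5).

**Step 4: the mean family.** Draw $\theta$ uniformly from $\{\pm1\}^d$. On $\mathcal E$ we have $\sum_t\omega_t\lesssim T/\tau^2$. For small $c_1$, (5) shows that flipping $\theta_i$ changes the probability of any subevent of $\mathcal E$ by at most $0.1$.

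Let $E_i\subseteq\mathcal E$ be the subevent on which the coordinate $b_i$ of $\hat\mu_t$ equals $+1$ in at least half of the rounds. This coordinate differs from $\theta_i$ in at least half of the rounds with probability at least
$$\tfrac12\mathbb P(E_i\mid\theta_i=-1)+\tfrac12\mathbb P(\mathcal E\setminus E_i\mid\theta_i=1)\ge\tfrac12(0.8-0.1).$$
Each such disagreement adds $4\sigma r/3\gtrsim N$ to $\operatorname{gap}_t$. Summing over $i$,
$$\varepsilon\,\mathbb E\sum_t\operatorname{gap}_t\gtrsim\varepsilon TNd\gtrsim Nm\tau\sqrt T.$$
The error term in (3) is $O(\tau^2N^5)$, which is negligible in comparison. This proves the first term of the proposition.

**Step 5: the covariance family.** Let $\mathbb P^{(0)}$ be the law under which all entries of $\theta$ are drawn independently from the measure $\nu_0$ of Lemma 3. Let $\mathbb P^{(j)}$ be the same law, except that row $j$ is drawn from $\nu_1$. Define
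$$U_j=\sum_t\Big(\iota_j(\mu_t)/d+\mathbf 1\{\hat\mu_t\text{ has mode }j\}\Big).$$
Since $\sum_jU_j\le2T$, some $j$ has $\mathbb E^{(0)}U_j\le2T/d$. For this $j$, the event $E=\mathcal E\cap\{U_j\le20T/d\}$ has $\mathbb P^{(0)}(E)\ge0.7$.

On $E$, every entry of row $j$ has $\sum_t\omega_t\lesssim T(q+m^{-4})\lesssim T/\tau^2$. For small $c_1$, (5) therefore holds with $v=L/8$. By Cauchy's estimate on the circle $|x|=2$, the coefficient of $x^l$ in $f$ has modulus at most $e^{L/4}2^{-l}$ for $l\ge1$. The moments of $\nu_0$ and $\nu_1$ agree up to order $L$, so
$$\Big|\int f\,d\nu_1-\int f\,d\nu_0\Big|\le2e^{L/4}2^{-L}\le2d^{-2}.$$
This holds for all values of the other entries. Changing the laws of the $d$ entries of row $j$ one at a time gives $\mathbb P^{(j)}(E)\ge0.7-2/d\ge0.6$.

By Hoeffding's inequality, under $\mathbb P^{(j)}$,
$$\|\theta_j\|_1-\max_{l\ne j}\|\theta_l\|_1\ge\frac{c_0d}{2L}$$
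except with probability $2d\exp(-c_0^2d/(8L^2))$. This is at most $0.1$ when $m_0$ is large.

With probability at least $1/2$, this inequality and $E$ both hold. Mode $j$ is then used in at most $20T/d\le T/2$ rounds, and every other round has $\operatorname{gap}_t\gtrsim d^{3/2}/L$. Thus
$$\varepsilon\,\mathbb E^{(j)}\sum_t\operatorname{gap}_t\gtrsim m^{3/2}\tau\sqrt{T/L}.$$
The ratio of the error term in (3) to this bound is $O(N^{11/2}L^{3/2}/\sqrt T)$, which tends to zero as $N$ grows. Since $L\lesssim\ln N$, this proves the second term. ∎

*Remark.* Suppose that $m=N$, $q=N^{-3}$, and nothing is observed outside the full-feedback rounds. Then $\omega_t=0$ in the other rounds, and Step 4 applies with $\tau=N^{3/2}$. The regret is $\gtrsim N^{7/2}\sqrt T$, as claimed in Section IV-C.

### B. Proof of Theorem 1

The lower bound follows from Proposition 1 and (1). For $m<m_0$ we have $\Phi_P\lesssim1$, so (1) suffices.

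**Setup for both upper bounds.** Restrict the coordinates of $\mu$ to multiples of $1/T$. Rounding the comparator toward zero does not increase its $\ell_1$-norm and costs at most $4N^2$ in total.

The aggregator also rounds its observations to a grid of mesh $\delta$, so it has finitely many deterministic policies. Each quantity called observed below is then within $O_N(\delta)$ of a function of the feedback. This adds errors to our inequalities that vanish as $\delta\to0$, uniformly in the prior, and we omit them.

By Section II-A, it suffices to bound the Bayesian regret for an arbitrary finitely supported prior. Let $\mu^*$ be the best grid point in hindsight, and let $\mathbb E_t$ condition on the history before round $t$. *Thompson sampling* draws $\mu_t$ from the posterior law of $\mu^*$. The regularizer then contributes zero to the expected regret. Write
$$x=\Big(1,\frac{\mu_c}{\sqrt N},\frac{\mu_d}{\sqrt N}\Big),\qquad y_t=\Big(\frac{s_t}N,-\frac{\mathbf c_t}{\sqrt N}\Big),\qquad f_t(x)=(y_t^{\rm T}x)^2.$$
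Then $\|x\|^2\le2$, $\|y_t\|^2\le3$ and $0\le f_t\le4$. The tracking loss is $N^2f_t(x)$.

**Partial bandit feedback.** We use Thompson sampling. Split $x=(u,v)$, where $v$ holds the $2m$ unmetered coordinates, and write $y_t^{\rm T}x=w_t^{\rm T}u+\beta_t(v)$. Both $w_t$ and $\beta_t(v_t)$ are observed. Moreover $|w_t^{\rm T}u|\le2$ and $|\beta_t|\le m/N$.

Let $I_t$ be the mutual information, given the history, between $v^*$ and the decision and feedback of round $t$. By the chain rule, $\sum_t\mathbb EI_t\le m\ln(2T+1)$. We bound separately the regret of the three terms in
$$f_t=(w_t^{\rm T}u)^2+2(w_t^{\rm T}u)\beta_t(v)+\beta_t(v)^2.$$

*First term.* Let $C_t=\mathbb E_t[u^*u^{*\rm T}]$. Since $w_t$ is observed, the regret in round $t$ is $\mathbb E_t[w_t^{\rm T}(C_t-C_{t+1})w_t]$. The martingale $C_t$ satisfies $\sum_t\mathbb E\|C_{t+1}-C_t\|^2\le4$. By Cauchy–Schwarz, the total is at most $6\sqrt T$.

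*Second term.* Let $\bar u_t(v)=\mathbb E_t[u^*\mid v^*=v]$. The regret in round $t$ is $2\,\mathbb E_t[(g_{v^*}+g'_{v^*})(v^*)]$, where
$$g_v(\cdot)=\mathbb E_t\big[w_t^{\rm T}\bar u_t(v)\,\beta_t(\cdot)\big]-\mathbb E_t\big[w_t^{\rm T}\bar u_t(v)\,\beta_t(\cdot)\mid v^*=v\big],$$
$$g'_v(\cdot)=\mathbb E_t\big[w_t^{\rm T}(\bar u_t(v)-u^*)\,\beta_t(\cdot)\mid v^*=v\big].$$
These are linear functions on $\mathbb R^{2m}$. The vector $w_t\beta_t(v_t)$ is observed, so Pinsker's inequality gives $\mathbb E_t\,g_{v^*}(v_t)^2\lesssim(m/N)^2I_t$. For the same reason, the tower property lets us replace $u^*$ by $\bar u_{t+1}(v^*)$ in $g'_{v^*}(v_t)$. Therefore
$$\mathbb E_t\,g'_{v^*}(v_t)^2\le3(m/N)^2\,\mathbb E_t\|\bar u_{t+1}(v^*)-\bar u_t(v^*)\|^2.$$
The sequence $\bar u_t(v^*)$ is a martingale for the history enlarged by $v^*$, so its expected squared increments sum to at most 2. Given the history, $v_t$ is an independent copy of $v^*$. Lemma 1 and Cauchy–Schwarz now bound the total by
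$$O\big(\sqrt m\,(m/N)\sqrt{Tm\ln T}\big).$$

*Third term.* The functions $\mathbb E_t\beta_t^2-\mathbb E_t[\beta_t^2\mid v^*=v]$ lie in a space of dimension at most $4m^2$. By Lemma 1 and Pinsker's inequality, the regret in round $t$ is $\lesssim m(m/N)^2\sqrt{I_t}$. The total is $\lesssim m^3N^{-2}\sqrt{Tm\ln T}$.

Adding the three bounds and multiplying by $N^2$ proves the theorem. ∎

### C. Proof of Theorem 2

The lower bound is Proposition 1 with $m=N$.

For the upper bound, we want to learn the linear part of the loss from aggregate measurements and the quadratic part from full feedback. An aggregate measurement mixes the two, and they may cancel. The next lemma removes this cancellation at a logarithmic cost in dimension.

**Lemma 4** (Orthogonal splitting)**.** *Let $\mathcal X$ be a finite-dimensional Hilbert space, and let $Q:\mathcal X\to L^2(\pi)$ be linear with $\|QX\|_\pi^2\le2\|X\|_{\mathcal X}^2$. Let $\mathcal L\subseteq L^2(\pi)$ be a subspace of dimension at most $n$. Then there are a subspace $\mathcal H$ of dimension $O(n\ln T)$ and a linear map $\Pi:\mathcal X\to\mathcal X$, with $\|\Pi X\|_{\mathcal X}^2\le2\|X\|_{\mathcal X}^2$, such that the following holds. Every $g=l+QX$ with $l\in\mathcal L$ can be written as*
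$$g=h+Q\Pi X+QX_\infty,$$
*where $h\in\mathcal H$, $X_\infty\in\mathcal X$, and*
$$\|QX_\infty\|_\pi\le\|X\|_{\mathcal X}/T,\qquad\|h\|_\pi\le\|g\|_\pi+\|X\|_{\mathcal X}/T.$$

*Proof.* For $0\le j\le\lceil2\log_2T\rceil$, let $\mathcal X_j$ be the span of the eigenvectors of $Q^*Q$ with eigenvalues in $(2^{-j},2^{1-j}]$. Let $\mathcal X_\infty$ be the span of the remaining eigenvectors. These spaces are mutually orthogonal, and so are their images under $Q$. Decompose $X=\sum_jX_j+X_\infty$ accordingly. The bound on $QX_\infty$ is immediate.

Let $\mathcal N_j=\{Z\in\mathcal X_j:QZ\perp\mathcal L\}$, which has codimension at most $n$ in $\mathcal X_j$. Let $\Pi_j$ be the projection of $\mathcal X_j$ onto $\mathcal N_j$ that is orthogonal for the inner product $\langle Q\cdot,Q\cdot\rangle_\pi$. Set
$$\Pi X=\sum_j\Pi_jX_j,\qquad\mathcal H=\mathcal L+\sum_jQ(\ker\Pi_j).$$
Then $\dim\mathcal H\lesssim n\ln T$, and
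$$\|\Pi X\|_{\mathcal X}^2\le\sum_j2^j\|Q\Pi_jX_j\|_\pi^2\le\sum_j2^j\|QX_j\|_\pi^2\le2\|X\|_{\mathcal X}^2.$$

Take $h=l+\sum_jQ(X_j-\Pi_jX_j)\in\mathcal H$. Each space $Q\mathcal N_j$ is orthogonal to $\mathcal L$, to $Q(\ker\Pi_j)$, and to $Q\mathcal X_{j'}$ for $j'\ne j$. Hence $Q\Pi X\perp\mathcal H$, and
$$\|h\|_\pi\le\|h+Q\Pi X\|_\pi\le\|g\|_\pi+\|QX_\infty\|_\pi.\qquad∎$$

We now use the setup of Appendix B. In round $t$, let $\pi$ be the posterior law of $x^*$ and let $\bar x$ be its mean. We measure regret in units of $N^2$.

**Step 1: the policy.** The regret of Thompson sampling in round $t$ is
$$\Delta_t=\mathbb E_t\,g_{x^*}(x^*),\qquad g_x=\mathbb E_tf_t-\mathbb E_t[f_t\mid x^*=x].$$
Let $\tilde y_t$ be $y_t$ with $y_t^{\rm T}\bar x$ subtracted from its first coordinate. The new first coordinate lies in $[-1,1]$, so $\|\tilde y_t\|^2\le3$. Also $\tilde y_t^{\rm T}x=y_t^{\rm T}(x-\bar x)\in[-2,2]$. The first coordinate of $x$ is 1, so
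$$f_t(x)=(\text{a linear function of }x)+x^{\rm T}Y_tx,\qquad Y_t=\tilde y_t\tilde y_t^{\rm T}.\tag{6}$$
Let $V_t=\mathbb E_t(\tilde y_t^{\rm T}x')^2$, where $x'\sim\pi$ is independent of the data.

Suppose that we instead draw each EV's signal independently from its posterior marginal. The means of $x$ and $\|\mu\|_1$ are unchanged. Given $y_t$, the variable $\tilde y_t^{\rm T}x$ is now a centered sum of $N$ independent terms, each of variance at most $N^{-2}$. By (6), this rule has regret at most $\Delta_t-V_t+1/N$.

Our policy tosses a fair coin in each round. It then uses either Thompson sampling or a grid point minimizing $\mathbb E_tF_t$. The minimizer is at least as good as both sampling rules. The regret of the policy in round $t$ is therefore at most
$$\Delta_t-\tfrac12(V_t-1/N)_+.\tag{7}$$

**Step 2: information budgets.** Let $I_t$ be the mutual information, given the history, between $x^*$ and the coin, decision and feedback of round $t$. Thompson sampling is used with probability $1/2$, and $f_t(x_t)$ is always observed. Pinsker's inequality and the chain rule give
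$$\mathbb E_t\|g_{x^*}\|_\pi^2\le16I_t,\qquad\sum_t\mathbb EI_t\le N\ln(2T+1).\tag{8}$$

Define
$$M_t=\mathbb E_t[x^*x^{*\rm T}]+I/N,\qquad M_t'=\mathbb E_t[x^*x^{*\rm T}\mid y_t]+I/N.$$
The sequence $M_t$ is a martingale, and $M_{t+1}=M_t'$ in every full-feedback round. Its trace is at most 5 and its eigenvalues lie in $[1/N,3]$, so $|\Psi(M_t)|\lesssim\ln N$. Expected Bregman divergences telescope along a martingale. Hence
$$q\sum_t\mathbb E\|M_t'-M_t\|^2\le4,\qquad q\sum_t\mathbb E\,D(M_t'\|M_t)\lesssim\ln N.\tag{9}$$

**Step 3: the outer regimes.** We have $\Delta_t=\mathbb E_t[y_t^{\rm T}(M_t-M_t')y_t]$. By (9), $\sum_t\mathbb E\Delta_t\le6\sqrt{T/q}$. This covers $q\ge N^{-2}$.

The functions $g_x$ are quadratic forms in $2N+1$ variables. Lemma 1 and (8) give $\sum_t\mathbb E\Delta_t\lesssim N^{3/2}\sqrt{T\ln T}$. This covers $q\le N^{-4}$.

**Step 4: the inner regimes.** Let $q\ge N^{-4}$. Let $\mathcal X$ be the space of symmetric matrices with $\|X\|_{\mathcal X}^2=\operatorname{tr}(XM_tX)$. Let $(QX)(x)=x^{\rm T}Xx$, and let $\mathcal L$ be the space of linear functions of $x$. Lemma 4 applies with $n=2N+1$, because
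$$\|QX\|_\pi^2\le2\,\mathbb E_t\|Xx^*\|^2\le2\|X\|_{\mathcal X}^2.$$
Since $\|Y_t\|_{\mathcal X}^2=\|\tilde y_t\|^2\,\tilde y_t^{\rm T}M_t\tilde y_t$, we have
$$\|Y_t\|_{\mathcal X}^2\le21,\qquad\mathbb E_t\|Y_t\|_{\mathcal X}^2\le3V_t+9/N.\tag{10}$$

By (6), $g_x=l_x+QX_x$, where $l_x\in\mathcal L$ and $X_x=\mathbb E_tY_t-\mathbb E_t[Y_t\mid x^*=x]$. In particular, $\|X_x\|_{\mathcal X}\le10$. Split each $g_x$ as in Lemma 4. Lemma 1 and (8) bound two of the three pieces:
$$\mathbb E_t\,h_{x^*}(x^*)\lesssim\sqrt{N\ln T}\,\big(\sqrt{I_t}+1/T\big),\qquad\mathbb E_t\big(Q(X_{x^*})_\infty\big)(x^*)\lesssim N/T.$$

The map $\Pi$ is linear and determined by the history. The remaining piece therefore equals
$$\mathbb E_t(Q\Pi X_{x^*})(x^*)=\mathbb E_t\operatorname{tr}\big((\Pi Y_t)(M_t-M_t')\big).$$
Since $M_t\succeq I/N$, we have $\|\Pi Y_t\|_{\rm op}^2\le N\|\Pi Y_t\|_{\mathcal X}^2\le42N$. Take $\eta=\sqrt{N\ln N/(qT)}$, which is at most $1/(12\sqrt N)$ by Assumption 1. By Lemma 2 and (10), this piece is at most
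$$\mathbb E_tD(M_t'\|M_t)/\eta+6\eta V_t+18\eta/N.$$

The negative term in (7) now removes the dependence on $V_t$. Because $6\eta\le1/2$,
$$6\eta V_t-\tfrac12(V_t-1/N)_+\le6\eta/N.$$
Summing (7) over $t$ and using (8) and (9), the total regret is at most a constant times
$$N\sqrt T\ln T+\frac{\ln N}{q\eta}+\frac{\eta T}N\ \lesssim\ \Big(N+\frac1{\sqrt{Nq}}\Big)\sqrt T\ln T.$$
This covers $N^{-4}\le q\le N^{-2}$. Multiplying by $N^2$ completes the proof. ∎

## References

[1] A. Lesage-Landry and J. A. Taylor, "Setpoint tracking with partially observed loads," *IEEE Trans. Power Syst.*, 2018. arXiv:1709.04077.

[2] A. Lesage-Landry, J. A. Taylor, and D. S. Callaway, "Online convex optimization with binary constraints," arXiv:2005.02274, 2020.

[3] M. Brégère, P. Gaillard, Y. Goude, and G. Stoltz, "Target tracking for contextual bandits: Application to demand side management," in *ICML*, 2019.

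[4] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," in *COLT*, 2012.

[5] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[6] V. Dani, T. P. Hayes, and S. M. Kakade, "The price of bandit information for online optimization," in *NIPS*, 2007.

[7] K.-S. Jun, R. Willett, S. Wright, and R. Nowak, "Bilinear bandits with low-rank structure," in *ICML*, 2019.

[8] B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang, "Optimal gradient-based algorithms for non-concave bandit optimization," arXiv:2107.04518, 2021.

[9] M. Blanchard, D. Ostrovskii, and A. Saha, "Bandit PCA with minimax optimal regret," arXiv:2607.10936, 2026.

[10] N. Rajaraman and Y. Han, "The price of hidden curvature: Improved lower bounds for bandit convex optimization," arXiv:2607.18652, 2026.

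[11] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *J. Mach. Learn. Res.*, 2016.

[12] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," in *COLT*, 2015.

[13] T. Lattimore and C. Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring," in *COLT*, 2019.

[14] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, 2005.

[15] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, 1969.

[16] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, 1999.

[17] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

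[18] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, 2007.
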